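# Nearly Truthful Evaluation Metrics Are Loss Scores Until a Fair Gambler Gets Rich

Claude

*Autonomous unpublished manuscript*

**Abstract.** Derr and Williamson showed that many evaluation metrics are averaged outcomes of fair gambles, and that they come in a regret type and a calibration type. Does a reasonable metric have to look like this? We prove a converse. Consider any function of $n$ sequential forecasts of any property and of their outcomes. Suppose that lying gains at most $\delta$ in expectation and that one forecast moves the score by at most $\Lambda$. Then the expected score of an honest forecaster equals that of a sum of one-round losses, up to a term depending only on the outcomes and an error $O(n\sqrt{\Lambda\delta\log N})$. Here $N$ is the number of outcomes, or $k+1$ for a property identified by $k$ equations. The bound is optimal in all four parameters. The realized score can be far from this sum only when a fair gambler has become rich. For $\delta=0$ we obtain a classification without regularity assumptions. We deduce that a Lipschitz metric can be implemented with a vanishing incentive to lie if and only if, up to a baseline, it is a recalibrated loss plus a calibration error.

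**Keywords:** Evaluation, Truthfulness, Calibration, Regret, Property Elicitation

## 1 Introduction

A forecaster who knows the evaluation metric can adapt to it. Under the Brier score this is harmless, since the best response is to report one's beliefs. Under the expected calibration error it is harmful, since a false forecast today can cancel the errors of yesterday (Haghtalab et al., 2024).

Derr and Williamson (2024) organize evaluation metrics by a protocol with a forecaster, Nature and fair gamblers. They recover the familiar metrics one by one and find two families, built from regret gambles and from calibration gambles. They also note that some metrics fall outside their protocol, and ask for criteria beyond fairness which single out the reasonable ones. This suggests two questions. **Is there a criterion which forces an arbitrary metric to be a sum of gambles? Why should regret and calibration be the two types that occur?**

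We answer both with one criterion, namely that lying should gain almost nothing. We do not assume that the metric is a sum, that it is continuous, or that the forecasted property is elicitable.

**Warm-Up.** Take two rounds with binary outcomes and a smooth metric. Let $F_y(p,q)$ be the expected score if the first forecast is $p$, the first outcome is $y$, and the second outcome has probability $q$ and is forecast honestly. Nature may use one value $q_0$ after $y=0$ and another value $q_1$ after $y=1$. Honesty in the first round requires
$$p\,\partial_pF_1(p,q_1)+(1-p)\,\partial_pF_0(p,q_0)=0\qquad\text{for all }q_0,q_1 .$$
Hence $\partial_pF_y$ does not depend on $q$, and $F_y(p,q)=\ell(p,y)+H_y(q)$. The rounds separate. The work lies in doing this without derivatives, for arbitrary properties, and with only approximate optimality.

### 1.1 Paper Outline

Section 2 fixes the setup. Section 3 states the characterizations and Section 4 proves them. Section 5 derives the two types of metrics. Section 6 discusses earlier work.

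**Contributions – Section 3.**

1. Every nearly truthful metric is close in expectation to a loss score (Theorem 4). The error bound is optimal up to a universal constant (Theorem 5).
2. We classify the exactly truthful metrics for every property on every outcome set (Theorem 6).
3. On every transcript, the distance to the loss score is bounded by the wealth of a fair gambler with a small initial stake (Theorem 7).

**Contributions – Section 5.**

1. We determine which functions of the empirical distribution can be implemented at each of three levels of truthfulness (Theorem 11 and Table 1).
2. For complete and sound calibration measures, the gain from lying can be $e^{-\gamma_n}$ for any $\gamma_n=o(n)$, but cannot be $e^{-\Omega(n)}$ (Corollary 12).

| Total gain from lying | Implementable metrics, up to a term in the outcomes |
|---|---|
| $o(n)$ | Monotone metrics |
| $o(1)$ | Recalibrated loss plus calibration error |
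| $0$ (probability forecasts) | Loss scores |

*Table 1: Summary of Theorem 11. Scores are of order $n$.*

### 1.2 Clarification of Terms and Scope

**Sums.** We multiply the usual averaged scores by $n$. A gain of $o(1)$ in our units is a gain of $o(1/n)$ in the averaged score.

**Sequential rounds and dependent outcomes.** The forecaster sees each outcome before the next forecast, and Nature may be any process. Both conditions are needed. If all forecasts are issued in advance, then $(\sum_t(v_t-y_t))^2$ is truthful for the mean. If the outcomes are independent, then $\prod_t(1+\ell(v_t,y_t))$ is truthful for any consistent loss $\ell\ge0$.

**Finite supports.** We require truthfulness only against finitely supported laws. This weakens the hypothesis and avoids questions of measurability.

## 2 Formal Setup

Let $\mathcal Y$ be a set of outcomes, $\mathcal V$ a set of forecasts, and $\Delta(\mathcal Y)$ the set of finitely supported laws on $\mathcal Y$. For a finitely supported measure $\mu$, write $\langle\mu,g\rangle=\sum_y\mu(y)g(y)$ and let $|\mu|$ be its mass. The point mass at $y$ is $\mathbf e_y$.

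A *property* $\Gamma$ assigns to each $P\in\Delta(\mathcal Y)$ a non-empty set $\Gamma(P)\subseteq\mathcal V$ of *correct* forecasts. Its level sets are $\Gamma^{-1}(v)=\{P:v\in\Gamma(P)\}$. For $N\ge2$, we say that $\Gamma$ has *order* $N$ if every law in a level set is a finite mixture of laws in the same level set with at most $N$ atoms. We put
$$d=\lceil\log_2N\rceil .$$
On a finite outcome set we can take $N=|\mathcal Y|$. If each level set is defined by $k$ linear equations or inequalities, we can take $N=k+1$. Indeed, the laws in a level set which are carried by a given finite set form a polytope whose vertices have at most $k+1$ atoms.

A *loss* is a function $\ell:\mathcal V\times\mathcal Y\to\mathbb R$, and $\ell(v)$ denotes the gamble $y\mapsto\ell(v,y)$. The loss is *$\delta$-consistent* if
$$\langle P,\ell(v)-\ell(w)\rangle\le\delta\qquad\text{for all }P,\ v\in\Gamma(P),\ w\in\mathcal V .$$
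It is *consistent* if $\delta=0$. In that case its *Bayes risk* is $H(P)=\langle P,\ell(v)\rangle$ for $v\in\Gamma(P)$.

A *history* is a finite sequence of pairs $(v_t,y_t)$, and a *transcript* is a history of length $n$. A *fair gambler* sees the history and the forecast $v_t$, and chooses a gamble $G_t$ with $\langle P,G_t\rangle\le0$ for all $P\in\Gamma^{-1}(v_t)$. This is the availability condition of Derr and Williamson, without their continuity requirement.

**Definition 1 (Evaluation Metric).** An *evaluation metric* is any function $m:(\mathcal V\times\mathcal Y)^n\to\mathbb R$, with lower values being better. It has *influence* at most $\Lambda$ if changing one forecast changes $m$ by at most $\Lambda$. It is *anonymous* if it is invariant under permutations of the rounds.

For bounded losses and identification functions, the total loss, the external and swap regret, and $n$ times the expected calibration error all have influence $O(1)$.

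**Definition 2 (Truthfulness Gap).** A *scenario* assigns to each outcome word $x$ of length less than $n$ a law $P_x\in\Delta(\mathcal Y)$ and a forecast $v_x\in\Gamma(P_x)$. The outcomes are drawn by $y_t\sim P_{y_{<t}}$. A *deviation* assigns to each $x$ an arbitrary $w_x\in\mathcal V$. Write $m(v)$ and $m(w)$ for the resulting random scores. The metric has *gap* at most $\delta$ if
$$\mathbb E\,m(v)\le\mathbb E\,m(w)+\delta$$
for every scenario and every deviation. It is *truthful* if this holds with $\delta=0$.

For every outcome $y$, fix a *clairvoyant* forecast $y^*\in\Gamma(\mathbf e_y)$. For an outcome word $x$, let $[x]$ be the history in which every outcome of $x$ was forecast clairvoyantly. Fix one outcome $z$. We write $m(h,*)$ for the score of the history $h$ padded to length $n$ with copies of $(z^*,z)$.

**Definition 3 (Loss Score of a Metric).** The *baseline* of $m$ is $B(y_1,\dots,y_n)=m([y_1\dots y_n])$. Its *one-round losses* are
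$$\ell_x(v,y)=m([x],(v,y),*)-m([x],(y^*,y),*).$$
Its *loss score* is
$$A=B(y_1,\dots,y_n)+\sum_{t=1}^n\ell_{y_{<t}}(v_t,y_t).\tag{1}$$

Since $\ell_x(y^*,y)=0$, the sum in (1) is the total gain of a clairvoyant gambler who plays the regret gambles $\ell_{y_{<t}}(v_t)-\ell_{y_{<t}}(y_t^*)$. This is the zeroed loss score of Derr and Williamson, with a loss that may depend on past outcomes.

## 3 Characterization of Truthful Metrics

### 3.1 Nearly Truthful Metrics Are Loss Scores in Expectation

**Theorem 4 (Characterization of Nearly Truthful Metrics).** *Let $\Gamma$ have order $N$, and let $m$ have gap at most $\delta$ and influence at most $\Lambda$. Then every $\ell_x$ is $\delta$-consistent, and in every scenario*
$$\big|\mathbb E\,m(v)-\mathbb E\,A(v)\big|\le\varepsilon:=22\,n\sqrt{\Lambda\,\delta\,d}.\tag{2}$$
*If $\delta=0$, then (2) holds with $\varepsilon=0$ without any assumption on order or influence. If $m$ is anonymous, these statements also hold with every $\ell_x$ in (1) replaced by the single loss $\ell_\varnothing$.*

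For bounded influence and order, a gap of $o(1)$ thus forces the averaged metric to agree in expectation with an averaged loss, up to $o(1)$. A gap of $O(1)$ does not.

**Theorem 5 (The Bound Is Optimal).** *Let $n\ge2$, $d\ge1$ and $0<\delta\le\Lambda/(32d)$. For forecasts of the full distribution on $\mathcal Y=\{0,1\}^d$, there is an anonymous metric $m$ with gap at most $\delta$ and influence at most $\Lambda$ such that the following holds. For every function $A'=\sum_tf_t(v_t,y_1,\dots,y_n)$, some scenario has*
$$\big|\mathbb E\,m(v)-\mathbb E\,A'(v)\big|\ge\tfrac1{102}\,n\sqrt{\Lambda\,\delta\,d}.$$

### 3.2 Exactly Truthful Metrics Are Sums of Consistent Losses

Call a history *possible* if, in each of its rounds, some law in $\Gamma^{-1}(v_t)$ gives positive probability to $y_t$. These are the histories that an honest forecaster can produce.

**Theorem 6 (Classification of Truthful Metrics).** *Let $\Gamma$ be any property. Consider the metrics*
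$$B(y_1,\dots,y_n)+\sum_{t=1}^n\tilde\ell_{h_{t-1}}(v_t,y_t),\tag{3}$$
*where $B$ is arbitrary, $h_{t-1}$ is the history before round $t$, every $\tilde\ell_h$ is consistent, and the Bayes risk of $\tilde\ell_h$ depends only on the outcomes in $h$. Every such metric is truthful. Every truthful metric agrees with one of them on all possible transcripts. For an anonymous truthful metric, all the Bayes risks can be taken equal.*

The gamble $\tilde\ell_h(v)$ supports the Bayes risk at each $P\in\Gamma^{-1}(v)$. Earlier forecasts can therefore affect only the choice of a supporting function where this choice is not unique.

That freedom does occur. For binary probability forecasts, use the 0–1 loss with threshold $1/2$, and resolve each later tie $v_t=1/2$ according to whether $v_1>1/2$. If rounds $2,\dots,n$ are fair coin tosses, moving $v_1$ across $1/2$ changes this truthful metric by a random amount of order $\sqrt n$.

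### 3.3 The Remainder Is Bounded by the Wealth of a Fair Gambler

Theorem 4 concerns expected scores. Truthfulness upgrades it to a statement about realized scores. We say that $m$ is *$\kappa$-Lipschitz* if replacing one forecast $u\in\Gamma(Q)$ by $u'\in\Gamma(Q')$ changes $m$ by at most $\kappa\|Q-Q'\|_1$.

**Theorem 7 (Loss Score or Rich Gambler).** *Let $\Gamma$ have order $N$, and let $m$ have gap at most $\delta$ and influence at most $\Lambda$. Put $\varepsilon_1=\varepsilon+(n+1)\delta$ and*
$$\rho=3\varepsilon_1+2\Lambda\sqrt n .$$
*If $m$ is $\kappa$-Lipschitz, one may instead put $\rho=5\varepsilon_1+4\sqrt{\kappa\varepsilon_1}$. Then $\mathbb E|m(v)-A(v)|\le\rho$ in every scenario. Moreover, there is a fair gambler whose wealth $\rho+\sum_{s\le t}G_s(y_s)$ is never negative and satisfies, on every transcript,*
$$|m-A|\le\rho+\sum_{t=1}^nG_t(y_t).\tag{4}$$

Thus $m$ can differ from its loss score by $M\rho$ only if a fair gambler has multiplied its stake by $M$. This gambler uses no hindsight.

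There is a converse for penalties. Suppose that the losses in $A$ are consistent, that $m\ge A$, and that (4) holds. Then
$$\mathbb E\,m(v)\le\mathbb E\,A(v)+\rho\le\mathbb E\,A(w)+\rho\le\mathbb E\,m(w)+\rho,$$
so $m$ has gap at most $\rho$.

## 4 Proving the Characterizations

### 4.1 Losses Which Can Be Spliced Have Nearly the Same Risk

Nature can choose the future separately after each outcome. The following lemma exploits this freedom.

**Lemma 8 (Splicing).** *Let $L,L'$ be losses which vanish at every $(y^*,y)$ and which change by at most $\Lambda$ when the forecast is changed. Suppose that, for every $J\subseteq\mathcal Y$, the loss equal to $L'$ on $\mathcal V\times J$ and to $L$ elsewhere is $\delta$-consistent. If $P$ has at most $2^d$ atoms, $d\ge1$, and $v\in\Gamma(P)$, then*
$$|\langle P,L'(v)-L(v)\rangle|\le22\sqrt{\Lambda\delta d}.$$
*If $\delta=0$, the left side is zero without the assumption involving $\Lambda$.*

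**Proof.** Write $D=L'-L$ and fix an integer $K\ge1$. Call $u$ correct for a non-zero measure $\mu$ if $u\in\Gamma(\mu/|\mu|)$. For such a measure, the consistency inequality has slack $\delta|\mu|$.

*One step.* Let $\mu=\alpha+\beta$, where $\alpha\ne0$ is carried by $J$ and $\beta$ by its complement. Let $0\le s<1$, let $u$ be correct for $\mu$, and let $u'$ be correct for $\alpha+s\beta$. We claim that
$$|\langle\alpha,D(u)-D(u')\rangle|\le\frac{1-s}{K}\langle\beta,L(u')-L(u)\rangle+2K\delta|\mu|.\tag{5}$$

Put $s_i=1-i(1-s)/K$. Choose $u_i$ correct for $\alpha+s_i\beta$, with $u_0=u$ and $u_K=u'$. Let $b_i=\langle\beta,L(u_{i+1})-L(u_i)\rangle$. Consistency of $L$ at the measures with indices $i$ and $i+1$ gives
$$s_{i+1}b_i-\delta|\mu|\le\langle\alpha,L(u_i)-L(u_{i+1})\rangle\le s_ib_i+\delta|\mu| .$$
Consistency of the spliced loss puts $\langle\alpha,L'(u_i)-L'(u_{i+1})\rangle$ in the same interval. This interval has length $(1-s)b_i/K+2\delta|\mu|$. Summing over $i$ proves (5).

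For $s=1/3$, consistency of $L$ at $\alpha+\beta/3$ also gives
$$\langle\beta,L(u')-L(u)\rangle\le3\langle\alpha,L(u)-L(u')\rangle+3\delta|\mu|.$$
In this case (5) implies
$$|\langle\alpha,D(u)-D(u')\rangle|\le\frac2K\langle\alpha,L(u)-L(u')\rangle+4K\delta|\mu|.\tag{6}$$
The first term on the right of (6) will telescope. This is why we shrink the complement of $J$ by a constant factor, instead of deleting it.

*A tree of steps.* Label the atoms of $P$ by distinct strings in $\{0,1\}^d$. The nodes at depth $j$ are the non-empty classes of atoms with a common prefix of length $j$. Let $P_J$ be the restriction of $P$ to a node $J$. Assign the measure $P$ to the root. To a child $J$ of a node $I$ assign
$$\mu_J=P_J+\tfrac13(\mu_I-P_J).$$
By induction, $\mu_J$ is non-negative and agrees with $P$ on $J$. Let $M_j$ be the sum of the masses $|\mu_J|$ at depth $j$. Each node has at most two children, so $M_{j+1}\le\frac23+\frac23M_j$. Hence $M_j\le2$ for all $j$.

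Choose $u_J$ correct for $\mu_J$, taking $v$ at the root. Write $u_y$ for the forecast at the leaf $\{y\}$. Telescoping along the path to each leaf gives
$$\langle P,D(v)\rangle=\sum_{\text{edges }I\to J}\langle P_J,D(u_I)-D(u_J)\rangle+\sum_yP(y)\big(D(u_y,y)-D(y^*,y)\big).$$

Apply (6) to each edge, with $\alpha=P_J$ and $\mu=\mu_I$. We have
$$\sum_{I\to J}\langle P_J,L(u_I)-L(u_J)\rangle=\sum_yP(y)\big(L(v,y)-L(u_y,y)\big)\le\Lambda,\qquad\sum_{I\to J}|\mu_I|\le4d .$$
So the edges contribute at most $2\Lambda/K+16dK\delta$ in absolute value.

Apply (5) to each leaf, with $s=0$ and $u'=y^*$. The measures $\beta$ at the leaves have total mass $M_d-1\le1$. So the leaves contribute at most $\Lambda/K+4K\delta$. Altogether,
$$|\langle P,D(v)\rangle|\le3\Lambda/K+20dK\delta .\tag{7}$$

*Choice of $K$.* We used $\Lambda$ only for the finitely many forecasts $u_J$ and $y^*$, on the support of $P$. These do not depend on $K$. If $\delta=0$, we may therefore replace $\Lambda$ by a finite maximum and let $K\to\infty$.

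If $\delta,\Lambda>0$, take $K=\lceil\sqrt{3\Lambda/(20d\delta)}\rceil$. Combining (7) with the trivial bound $2\Lambda$ gives
$$|\langle P,D(v)\rangle|\le2\sqrt{60\Lambda d\delta}+\min\{20d\delta,2\Lambda\}\le(2\sqrt{60}+\sqrt{40})\sqrt{\Lambda d\delta}\le22\sqrt{\Lambda d\delta}.$$
The case $\Lambda=0$ is trivial. ∎

### 4.2 Proof of Theorem 4: Replacing the Past by a Clairvoyant Past

A small gap says little about incentives after an unlikely history, and a typical history may be exponentially unlikely. A clairvoyant history, however, has probability one in some scenario. We therefore replace the forecasts by clairvoyant ones, from first to last.

Fix a scenario, and let $h_{>t}$ be the part of its transcript after round $t$. Then $m(v)-B=\sum_t\Delta_t$, where
$$\Delta_t=m([y_{<t}],(v_t,y_t),h_{>t})-m([y_{<t}],(y_t^*,y_t),h_{>t}).$$
Fix $y_{<t}=x$. Let $\mathbb E_y$ denote expectation under the continuation of the scenario after the word $xy$. Put $L=\ell_x$ and
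$$L'(u,y)=\mathbb E_y\big[m([x],(u,y),h_{>t})-m([x],(y^*,y),h_{>t})\big].$$
Then $\mathbb E[\Delta_t\mid y_{<t}=x]=\langle P_x,L'(v_x)\rangle$.

We check the splicing hypothesis. Given $J$, $Q$ and $u\in\Gamma(Q)$, consider the following scenario.

1. Nature produces $x$ deterministically, and the forecasts are clairvoyant.
2. In round $t$ the law is $Q$ and the forecast is $u$.
3. If the outcome $y$ lies in $J$, play follows the original continuation after $xy$. Otherwise all remaining outcomes are $z$ and are forecast by $z^*$.

Consider the deviation which replaces $u$ by $w$ and changes nothing else. Its gain is the expected difference under $Q$ between the spliced losses at $u$ and at $w$. This is at most $\delta$. In particular, $J=\varnothing$ shows that $\ell_x$ is $\delta$-consistent.

Write $P_x$ as a mixture of laws in $\Gamma^{-1}(v_x)$ with at most $N$ atoms. Lemma 8 and linearity give
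$$\big|\mathbb E[\Delta_t\mid y_{<t}=x]-\langle P_x,\ell_x(v_x)\rangle\big|\le22\sqrt{\Lambda\delta d}.$$
Averaging over $x$ and summing over $t$ proves (2). If $\delta=0$, apply the last statement of Lemma 8 directly to $P_x$.

If $m$ is anonymous, move round $t$ to the front in the definition of $L'$, and take $L=\ell_\varnothing$. The scenario for the splicing hypothesis now starts with $Q$. After $y\in J$ it produces $[x]$ and then the original continuation. After $y\notin J$ it produces the padding. The rest of the proof is unchanged. ∎

### 4.3 Proof of Theorem 5: A Convex Function of the Brier Score

By scaling, assume $\Lambda=2$. Then $\theta:=4\sqrt{d\delta}\le1$.

Read the outcomes as a sequence of $nd$ bits $\xi_i$. The forecast of a round gives a conditional probability for each bit of that round, given its earlier bits. Use $1/2$ if the conditioning event has probability zero. Let $S\in[0,nd]$ be the total Brier loss of these probabilities, and define
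$$m=f(S)/d,\qquad f(S)=S+\frac{\theta S^2}{2nd}.$$
This metric is anonymous. Since $1\le f'\le1+\theta$, its influence is at most $2$.

*The gap.* Let $p_i$ be the true conditional probabilities of the bits. A deviation produces predictable values $p_i+u_i$. It changes $S$ by $U+2Z$, where $U=\sum_iu_i^2$ and $Z=\sum_iu_i(p_i-\xi_i)$. We have $\mathbb EZ=0$ and $\mathbb EZ^2\le\mathbb EU/4$. By convexity, and since $|f'-1-\theta/2|\le\theta/2$,
$$\mathbb E[f(S+U+2Z)-f(S)]\ge\mathbb E[f'(S)(U+2Z)]\ge\mathbb EU-\tfrac\theta2\sqrt{\mathbb EU}\ge-\tfrac{\theta^2}{16}.$$
So the gap is at most $\theta^2/(16d)=\delta$.

*The distance.* Split the rounds into blocks of lengths $n_1=\lfloor n/2\rfloor$ and $n_2=\lceil n/2\rceil$. Draw all outcomes independently and uniformly. In each block use either uniform forecasts or clairvoyant forecasts. This gives four experiments. Each is a mixture of scenarios, as one sees by conditioning on the outcomes in the clairvoyant blocks.

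The alternating sum of the four expectations of $A'$ is zero. A uniform forecast contributes $d/4$ to $S$, and a clairvoyant one contributes $0$. So the alternating sum for $m$ is
$$\frac{\theta n_1n_2}{16n}\ge\frac{\theta n}{72}.$$
Some scenario therefore has error at least $\theta n/288\ge n\sqrt{2\delta d}/102$. ∎

### 4.4 Proof of Theorem 6: Losses After an Arbitrary History

Let $R(h)=(m-A)(h,*)$. For a history $h$ of length less than $n$ with outcome word $x$, define
$$\tilde\ell_h(v,y)=\ell_x(v,y)+R(h,(v,y))-R(h).$$
Since $R(\varnothing)=0$, telescoping gives, on every transcript,
$$m=B+\sum_t\tilde\ell_{h_{t-1}}(v_t,y_t).\tag{8}$$
We measure the defects of these losses by
$$e_1(h)=\sup\langle Q,\tilde\ell_h(u)-\tilde\ell_h(w)\rangle,\qquad e_2(h)=\sup|\langle Q,\tilde\ell_h(u)-\ell_x(u)\rangle|.$$
The suprema range over all $Q$, $u\in\Gamma(Q)$ and $w\in\mathcal V$. Both defects are non-negative.

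**Lemma 9 (The Defects Are Small on Average).** *In the setting of Theorem 4, every scenario and every round $t$ satisfy $\mathbb E\,e_1(h_{t-1})\le\delta$ and $\mathbb E\,e_2(h_{t-1})\le2\varepsilon$.*

**Proof.** The history $h=h_{t-1}$ takes finitely many values and is determined by its outcomes. We may therefore choose $Q,u,w$ separately for each value. Continue the scenario with $(Q,u)$ in round $t$, followed by the padding.

The loss $\tilde\ell_h(u,y)$ equals $m(h,(u,y),*)$ plus terms which do not depend on $u$. The deviation from $u$ to $w$ thus gains $\mathbb E\langle Q,\tilde\ell_h(u)-\tilde\ell_h(w)\rangle$. Taking suprema proves the first bound.

For the second, note that $\langle Q,R(h,(u,\cdot))\rangle$ and $R(h)$ are both expectations of $m-A$ under honest continuations of $h$. Form one scenario which takes the larger of the two after each $h$, and another which takes the smaller. By (2), their expectations of $m-A$ differ by at most $2\varepsilon$. Take suprema again. ∎

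Now let $m$ be truthful, so that $\delta=\varepsilon=0$. Every possible history $h$ has positive probability in some scenario, and hence $e_1(h)=e_2(h)=0$. Thus $\tilde\ell_h$ is consistent and has the Bayes risk of $\ell_x$. At all other histories, replace $\tilde\ell_h$ by $\ell_x$. By (8), this gives a metric of the form (3) which agrees with $m$ on possible transcripts. If $m$ is anonymous, use $\ell_\varnothing$ in place of $\ell_x$ throughout.

Conversely, take a metric of the form (3), with Bayes risks $H_x$. Under any deviation, the conditional expected loss after the outcome word $x$ is at least $H_x(P_x)$. The honest forecaster attains this value. The law of the outcomes does not depend on the forecasts, so the metric is truthful. ∎

### 4.5 Proof of Theorem 7: Tilting Nature

Fix a scenario with outcome law $\Pi$ and forecasts $v$, and put $r=m(v)-A(v)$. Let $\Pi'\ll\Pi$ be another law, with correct forecasts $v'$ and expectation $\mathbb E'$. Write $P_t$ and $P_t'$ for the conditional laws in round $t$, and $\ell_t=\ell_{y_{<t}}$.

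Under $\Pi'$, the forecasts $v$ are a deviation. Therefore
$$\mathbb E'm(v)\ge\mathbb E'm(v')-\delta\ge\mathbb E'A(v')-\varepsilon-\delta .$$
Using $\langle P_t,\ell_t(v_t)-\ell_t(v_t')\rangle\le\delta$, we obtain
$$-\mathbb E'r\le\varepsilon_1+\mathbb E'\sum_t\langle P_t'-P_t,\ell_t(v_t)-\ell_t(v'_t)\rangle .\tag{9}$$
Let $\mathrm{KL}=\mathrm{KL}(\Pi'\|\Pi)$. Pinsker's inequality and the chain rule give $\mathbb E'\sum_t\|P'_t-P_t\|_1^2\le2\,\mathrm{KL}$. So the last term in (9) is at most $\Lambda\sqrt{2n\,\mathrm{KL}}$. In the Lipschitz case it is at most $2\kappa\,\mathrm{KL}$.

Let $r_-$ be the negative part of $r$. By (2), $\mathbb E|r|\le\varepsilon+2\,\mathbb Er_-$. We may assume $q:=\Pi(r<0)>0$. Taking $\Pi'=\Pi(\cdot\mid r<0)$ gives
$$\mathbb Er_-\le q\varepsilon_1+\Lambda q\sqrt{2n\log(1/q)}\le\varepsilon_1+\Lambda\sqrt n .$$
This proves $\mathbb E|r|\le\rho$ for the first value of $\rho$.

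In the Lipschitz case, let $\Pi'$ have density $1+\theta(\mathbf 1_{r<0}-q)$, where $0<\theta\le1$. Bounding $\mathrm{KL}$ by the variance of this density gives $\mathrm{KL}\le\theta^2/4$. Also $\mathbb E'r=(1-\theta q)\mathbb Er-\theta\,\mathbb Er_-$. Thus (9) yields
$$\mathbb Er_-\le2\varepsilon_1/\theta+\kappa\theta/2 .$$
The infimum over $\theta$ is at most $2\varepsilon_1+2\sqrt{\kappa\varepsilon_1}$. This gives the second value of $\rho$.

It remains to construct the gambler, by the usual superhedging argument (Shafer and Vovk, 2019). Let $W(h)$ be the supremum of $\mathbb E|m-A|$ over honest continuations of $h$. Then $0\le W\le2n\Lambda$ and $W(\varnothing)\le\rho$, and $W=|m-A|$ on transcripts. Continuations can be chosen separately after each outcome, so
$$\langle P,W(h,(v,\cdot))\rangle\le W(h)\qquad\text{for all }P\in\Gamma^{-1}(v).$$
The gambles $G_t(y)=W(h_{t-1},(v_t,y))-W(h_{t-1})$ therefore define a fair gambler. Its wealth after round $t$ is at least $W(h_t)$. ∎

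## 5 Recovery of Regret and Calibration

### 5.1 From Truthfulness to the Two Types of Metrics

Most metrics in use depend only on the empirical distribution of the pairs $(v_t,y_t)$. We ask which of them can be made nearly truthful by a small correction.

Let $\mathcal V$ and $\mathcal Y$ be compact metric spaces, and let $\Gamma$ have finite order. A *record* is a finitely supported law $\mu$ on $\mathcal V\times\mathcal Y$. Let $\varphi$ be a function of records which is Lipschitz for the Wasserstein distance $W_1$. Its baseline $b(\mu)$ is the value of $\varphi$ at the law of $(y^*,y)$. It depends only on the outcome marginal of $\mu$.

A record is *calibrated* if it can be written as $\sum_i\alpha_i\,\mathbf e_{v_i}\otimes P_i$ with $v_i\in\Gamma(P_i)$. For convex level sets, this says that each forecast is correct for the conditional law of the outcome. A *calibration error* is a non-negative function of records which vanishes on calibrated records. We call $\varphi$ *monotone* if
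$$\varphi\Big(\sum_i\alpha_i\,\mathbf e_{v_i}\otimes P_i\Big)\le\varphi\Big(\sum_i\alpha_i\,\mathbf e_{w_i}\otimes P_i\Big)\qquad\text{whenever }v_i\in\Gamma(P_i)\text{ and }w_i\in\mathcal V.\tag{10}$$

**Definition 10 (Implementation).** An *implementation* of $\varphi$ is a sequence of anonymous metrics $m_n$ with uniformly bounded influence such that $m_n/n-\varphi\big(\frac1n\sum_t\mathbf e_{(v_t,y_t)}\big)\to0$, uniformly over transcripts.

**Theorem 11 (Three Levels of Truthfulness).**

*(a) The function $\varphi$ has an implementation with gap $o(n)$ if and only if it is monotone.*

*(b) It has an implementation with gap $o(1)$ if and only if there are a bounded consistent loss $\ell$ and a calibration error $C$ such that*
$$\varphi(\mu)=b(\mu)+\min_{\sigma:\mathcal V\to\mathcal V}\mathbb E_\mu\,\ell(\sigma(v),y)+C(\mu).\tag{11}$$
*In this case, for every sequence $\gamma_n=o(n)$, some implementation has gap at most $e^{-\gamma_n}$ for all large $n$.*

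*(c) Let $\mathcal Y$ be finite and let the full distribution be forecast. Then $\varphi$ has an implementation with gap $0$ if and only if $\varphi(\mu)=b(\mu)+\mathbb E_\mu\ell$ for a bounded consistent loss $\ell$.*

The middle term of (11) is the loss after recalibration, that is, the average loss minus the swap regret. So (11) consists of a regret-type term and a calibration-type term.

For binary outcomes, the squared Brier score satisfies (a) but not (b). Indeed, (11) makes $\varphi-b$ affine on calibrated records. The smooth calibration error of Kakade and Foster (2008) satisfies (b), with $\ell=0$, but not (c).

**Proof.** *Concentration.* Fix a scenario with conditional laws $P_t$, and a deviation $w$. Put
$$\mu^w=\frac1n\sum_t\mathbf e_{(w_t,y_t)},\qquad\bar\mu^w=\frac1n\sum_t\mathbf e_{w_t}\otimes P_t .$$
For every $\beta>0$ we have
$$|\varphi(\mu^w)-\varphi(\bar\mu^w)|\le\beta\quad\text{and}\quad|b(\mu^w)-b(\bar\mu^w)|\le\beta,\tag{12}$$
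except with probability $O(e^{-cn})$. The constants depend on $\beta$, but not on the scenario or the deviation.

To see this, write $W_1$ as a supremum over $1$-Lipschitz functions vanishing at a fixed point. By the Arzelà–Ascoli theorem these functions have finite nets in the supremum norm. For each $g$ in a sufficiently fine net, apply Azuma's inequality to $g(w_t,y_t)$ and to $g(y_t^*,y_t)$.

*(a)* If $\varphi$ is monotone, then $\varphi(\bar\mu^v)\le\varphi(\bar\mu^w)$. By (12), the implementation $m_n=n\varphi$ has gap $o(n)$. Conversely, take independent rounds, of which $\alpha_in+O(1)$ have law $P_i$, forecast $v_i$ and deviation $w_i$. The law of large numbers turns a gap of $o(n)$ into (10).

*(b), necessity.* Let $\ell_n$ be the single loss that Theorem 4 gives for $m_n$. The error in (2) is $o(n)$. The independent scenarios just used show that
$$\mathbb E_\mu\ell_n\to\varphi(\mu)-b(\mu)\qquad\text{for every calibrated }\mu.\tag{13}$$
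The $\ell_n$ are uniformly bounded, so by Tychonoff's theorem they have a pointwise cluster point $\ell$. Consistency and (13) involve finitely many values at a time. Hence $\ell$ is consistent, and $\varphi(\mu)=b(\mu)+\mathbb E_\mu\ell$ on calibrated records.

For an arbitrary record $\mu$, replace each forecast by one which is correct for the conditional law of the outcome given that forecast. Call the resulting calibrated record $\mu^\circ$. By consistency, $\mathbb E_{\mu^\circ}\ell$ is the minimum in (11). Thus (11) holds with $C(\mu)=\varphi(\mu)-\varphi(\mu^\circ)$, which is non-negative by (a). If $\mu$ is calibrated, the identity map attains the minimum, and $C(\mu)=0$.

*(b), sufficiency.* Assume (11). Then $\varphi(\mu)=b(\mu)+\mathbb E_\mu\ell$ on calibrated records. Moreover, $\varphi$ is monotone, because $\langle P_i,\ell(v_i)\rangle\le\langle P_i,\ell(\sigma(w_i))\rangle$ for every $\sigma$.

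Fix $\beta>0$. For a transcript with empirical record $\mu$, let $A_n=nb(\mu)+\sum_t\ell(v_t,y_t)$. Define $m_n$ by clipping $A_n$ to the interval
$$[\,n\varphi(\mu)-\beta n,\ n\varphi(\mu)+3\beta n\,].$$
This metric is anonymous and lies within $3\beta n$ of $n\varphi$. Its influence is bounded independently of $n$ and $\beta$.

Fix a scenario and a deviation. Let $Z$ be the sum of the variables $\ell(w_t,y_t)-\ell(v_t,y_t)$, each centered by its conditional mean. Then $\mathbb EZ=0$, and consistency gives $A_n(w)-A_n(v)\ge Z$. The record $\bar\mu^v$ is calibrated. By (12), monotonicity and Azuma's inequality, we therefore have
$$|A_n(v)-n\varphi(\mu^v)|\le\beta n,\qquad\varphi(\mu^v)\le\varphi(\mu^w)+\beta,\qquad Z\le\beta n,$$
except with probability $O(e^{-cn})$. When these inequalities hold, $m_n(v)=A_n(v)$ and
$$m_n(w)\ge\min\{A_n(w),A_n(v)+\beta n\}\ge m_n(v)+Z .$$
On the exceptional event all these quantities are $O(n)$. So the gap is $O(ne^{-cn})$. For fixed $\beta$ this is eventually below $e^{-\gamma_n}$. Letting $\beta$ tend to zero slowly enough gives the required implementation.

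*(c)* Sufficiency follows by taking $m_n=n\varphi$. For necessity, let $H_n$ be the Bayes risk of $\ell_n$. By (13), $H_n$ converges pointwise to the concave Bayes risk $H$ of $\ell$. Let $\mathcal D$ be the dense set of interior points of the simplex at which $H$ is differentiable.

Every transcript with forecasts in $\mathcal D$ is possible. On these transcripts, Theorem 6 writes $m_n$ as its baseline plus a sum of losses with Bayes risk $H_n$. At a forecast $p\in\mathcal D$, each such loss is a vector $g$ with
$$\langle p,g\rangle=H_n(p),\qquad\langle q,g\rangle\ge H_n(q)\quad\text{for all }q .$$
These vectors are uniformly bounded, since $g(y)\ge H_n(\mathbf e_y)=0$ and $p$ is interior. Every cluster point as $n\to\infty$ supports $H$ at $p$, and hence equals $\ell(p)$. So they converge to $\ell(p)$, uniformly over histories.

It follows that $\varphi(\mu)=b(\mu)+\mathbb E_\mu\ell$ for all records with forecasts in $\mathcal D$. In particular, $\ell(p,y)=(\varphi-b)(\mathbf e_{(p,y)})$ for $p\in\mathcal D$. Redefine $\ell$ everywhere by this continuous formula. The identity and consistency extend by continuity. ∎

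### 5.2 How Truthful Can a Calibration Measure Be?

Consider binary outcomes and probability forecasts. Write $\mathbb E_q\,m_n(p)$ for the expected score of the constant forecast $p$ on independent Bernoulli$(q)$ outcomes. Call a sequence of metrics $m_n$ with values in $[0,n]$ *complete* if $\mathbb E_q\,m_n(q)=o(n)$ for every $q$. Call it *sound* if $\mathbb E_q\,m_n(p)=\Omega(n)$ whenever $p\ne q$. These are the conditions on constant forecasts in the definitions of Haghtalab et al. (2024).

**Corollary 12 (The Exponential Threshold).** *For every $\gamma_n=o(n)$, there is a complete and sound sequence with gap at most $e^{-\gamma_n}$ for large $n$. For no $c>0$ does a complete and sound sequence have gap at most $e^{-cn}$ for infinitely many $n$.*

**Proof.** For the first claim, apply the construction in Theorem 11(b) to the smooth calibration error
$$\varphi(\mu)=\sup_g\mathbb E_\mu\, g(v)(y-v),$$
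where $g:[0,1]\to[-1,1]$ ranges over $1$-Lipschitz functions. This gives $m_n=n(\varphi-\beta_n)_+$ with $\beta_n\to0$, which is complete and sound.

For the second claim, restrict to those $n$ for which the gap is at most $\delta=e^{-cn}$. Since $\Lambda\le n$, we have $\varepsilon\le22n^{3/2}e^{-cn/2}$. Take $q=1/2$. Choose $p\ne q$ so close to $q$ that the likelihood ratios between the two Bernoulli laws, in both directions, are at most some $\lambda<e^{c/2}$. We identify $p$ and $q$ with these laws.

For a history $h$ with outcome word $x$, put $e_h=e_1(h)+e_2(h)+\delta$. Comparison with the clairvoyant forecast shows that $\tilde\ell_h(p,y)\ge-e_h$ and $\ell_x(q,y)\ge-e_h$. Therefore
$$\langle q,\tilde\ell_h(p)+e_h\rangle\le\lambda\langle p,\tilde\ell_h(p)+e_h\rangle\le\lambda\langle p,\ell_x(q)+2e_h\rangle\le\lambda^2\langle q,\ell_x(q)+2e_h\rangle .$$
Apply this to the histories generated by the constant forecast $p$. By Lemma 9 and a change of measure, $\mathbb E_q\,e_h\le\lambda^n(2\delta+2\varepsilon)$ in each round. This is exponentially small. Summing over the rounds, and using (8), $B\ge0$ and (2), gives
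$$\mathbb E_q\,m_n(p)\le\lambda^2\,\mathbb E_q\,m_n(q)+o(1).$$
Completeness now contradicts soundness. ∎

## 6 Related Work

### 6.1 Truthful Evaluation of Forecasts

**Truthful calibration measures.** Haghtalab et al. (2024) began the systematic study of truthfulness for sequential calibration measures, and our gap is the additive form of their notion. Qiao and Zhao (2025) study decision-theoretic measures. Hartline et al. (2025) construct an exactly truthful calibration measure in the batch setting.

The closest work is that of Gokul et al. (2026). For sequential binary prediction, they show that exact truthfulness is incompatible with completeness and soundness, and they construct approximately truthful measures. Their impossibility result also covers independent outcomes, which ours does not. We claim no novelty for the exact binary case or for the existence of approximately truthful calibration measures. Our results classify all metrics, apply to arbitrary properties, and give the optimal dependence on the gap. For dependent outcomes, Corollary 12 extends the impossibility from zero gap to every exponentially small gap.

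**Hedging and refinement.** Murphy (1973) observed that skill scores built from proper scores invite hedging. For the Brier score, the middle term of (11) is the refinement term of DeGroot and Fienberg (1983). Their decomposition starts from a proper loss, whereas Theorem 11 derives the loss from the incentives.

### 6.2 Structure of Scoring Rules

**Locality.** Our metrics see only the forecasts actually issued, as the prequential principle demands (Dawid, 1984). This is a locality condition on a scoring rule for the joint law. Stronger locality singles out the logarithmic score (Shuford et al., 1966). Dawid et al. (2012) decompose proper local scoring rules over the cliques of a graph, and the warm-up is an argument of that kind.

**Envelope arguments.** It is classical that one partial loss of a binary proper loss determines the other up to a constant (Shuford et al., 1966; Savage, 1971). Inequality (5) is a finite-difference form of this fact, and resembles the proof of revenue equivalence (Myerson, 1981). The new ingredients are the replacement of the past by a clairvoyant past and the tree of partially shrunk measures in Lemma 8.

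## 7 Conclusion

Derr and Williamson found the gambling form in the metrics that people use. For sequential evaluation we have derived it from truthfulness. Exactly truthful metrics are sums of consistent losses. If a vanishing gain from lying is tolerated, one further ingredient becomes available for Lipschitz metrics, and it is a calibration error.

### 7.1 Future Work

Three cases are not settled here. The first is a gap that stays bounded without vanishing, where Theorem 5 shows that nonlinear functions of losses appear. The second is evaluation with delayed outcomes, which lies between the sequential and the batch setting. The third is the analogue of Theorem 11(c) for general properties, where the freedom at ties in Theorem 6 need not disappear in the limit.

## References

A. P. Dawid. Statistical theory: The prequential approach. *Journal of the Royal Statistical Society A*, 147, 1984.

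A. P. Dawid, S. Lauritzen and M. Parry. Proper local scoring rules on discrete sample spaces. *Annals of Statistics*, 40, 2012.

M. H. DeGroot and S. E. Fienberg. The comparison and evaluation of forecasters. *The Statistician*, 32, 1983.

R. Derr and R. C. Williamson. Evaluation metrics as averaged outcomes of fair gambles. arXiv:2401.14483, 2024.

A. Gokul, J. Hartline, L. Hu, J. Ullman and Y. Wu. Truthful calibration measures for sequential prediction. arXiv:2608.21348, 2026.

N. Haghtalab, M. Qiao, K. Yang and E. Zhao. Truthfulness of calibration measures. *NeurIPS*, 2024.

J. Hartline, L. Hu and Y. Wu. A perfectly truthful calibration measure. arXiv:2508.13100, 2025.

S. M. Kakade and D. P. Foster. Deterministic calibration and Nash equilibrium. *Journal of Computer and System Sciences*, 74, 2008.

A. H. Murphy. Hedging and skill scores for probability forecasts. *Journal of Applied Meteorology*, 12, 1973.

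R. B. Myerson. Optimal auction design. *Mathematics of Operations Research*, 6, 1981.

M. Qiao and E. Zhao. Truthfulness of decision-theoretic calibration measures. *COLT*, 2025.

L. J. Savage. Elicitation of personal probabilities and expectations. *Journal of the American Statistical Association*, 66, 1971.

G. Shafer and V. Vovk. *Game-Theoretic Foundations for Probability and Finance*. Wiley, 2019.

E. H. Shuford, A. Albert and H. E. Massengill. Admissible probability measurement procedures. *Psychometrika*, 31, 1966.
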